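# The Pathwidth Threshold for Exact Nash Equilibria in Graphical Games: Caterpillars, Ladders, and Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact mixed-strategy Nash equilibrium (MSNE) of a two-action graphical game is easy to compute on a path and PPAD-hard to compute on some graphs of constant pathwidth. We locate the threshold between the two. On caterpillars, the connected graphs of pathwidth one, we compute one MSNE of any $N$-player two-action graphical game with $O(N^2)$ arithmetic operations and payoff lookups. No genericity assumption is needed. At pathwidth two, the problem is PPAD-complete for two-action polymatrix games of maximum degree three. The same reduction gives PPAD-completeness for polymatrix games with three actions on degree-three caterpillars and with four actions on paths, where earlier reductions needed twenty and four hundred actions. Thus, among all bounds $k\ge1$ on the pathwidth and $m\ge2$ on the number of actions, only $k=1$, $m=2$ escapes PPAD-hardness. We also show that TreeNash messages can have exponential size on two-action caterpillars, contrary to a recently published bound.

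## 1 INTRODUCTION

Graphical games were introduced by Kearns et al. [2001] in the hope that a simple network would make equilibria easy to compute, much as it makes inference easy in a Bayesian network. For approximate equilibria on bounded-degree trees, this hope was realized [Kearns et al., 2001, Ortiz and Irfan, 2017]. For exact equilibria, it has remained unclear how simple the network must be.

Elkind et al. [2006] solved two-action games on paths and cycles in polynomial time and left caterpillars open. They also proved PPAD-hardness at constant pathwidth (at most four; see Deligkas et al. [2020]). Goldberg [2011, Section 6.1] asked precisely what pathwidth is needed for hardness. Allowing more actions, Deligkas et al. [2020] proved PPAD-hardness for polymatrix games with 20 actions on caterpillars and, in their full version, with 400 actions on paths. Most recently, Lucca et al. [2026] studied the geometry of the messages sent by the TreeNash algorithm. They stated polynomial bounds for generic two-action caterpillars and suggested that slight extensions of caterpillars may be hard.

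We answer Goldberg's question and classify every combination of pathwidth and number of actions (Theorem 3). The table summarizes the results. The algorithms apply to all graphical games, and our hardness results hold for polymatrix games of maximum degree three.

| Setting | Polynomial time | PPAD-hard (this paper) | PPAD-hard (earlier) |
|---|---|---|---|
| Two actions | pathwidth 1 (this paper) | pathwidth 2 | pathwidth 4 |
| Caterpillars | 2 actions (this paper) | 3 actions | 20 actions |
| Paths | 2 actions [Elkind et al., 2006] | 4 actions | 400 actions |

The tractable case needs a new algorithm, because the caterpillar bounds of Lucca et al. [2026] do not hold. Section 3 gives a game that meets their assumptions and has a message with exponentially many segments. Our algorithm passes just one segment of each message. It selects the segment by looking ahead along the spine, in the spirit of the shooting method for boundary value problems.

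Like Mehta [2014] and Deligkas et al. [2020], we obtain hardness from the two-dimensional fixed point problem of Chen and Deng [2009], and like Deligkas et al., we use only a few real registers. We borrow the encoding of two stacks by a point in the plane from Moore [1990], and the device of undoing a computation from Bennett [1973]. The main obstacle is that an indifferent player can corrupt the computation. The usual remedy averages over many samples [Daskalakis et al., 2009], which needs more memory than our graphs can carry. We instead use two computations that start at opposite ends of the graph and meet in the middle. Each detects its own corruption and then abstains.

## 2 PRELIMINARIES

**Definition 1** (Graphical and Polymatrix Games)**.** *In a* graphical game*, the players are the nodes of an undirected graph. Each has a finite set of actions and a table giving its payoff as a function of its own action and those of its neighbors. In a* polymatrix game*, the payoff is a sum of one term per incident edge, and each term is given by a matrix. All payoffs are rational numbers written in binary.*

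**Definition 2** (MSNE)**.** *An MSNE is a profile of independent mixed strategies in which no player can increase its expected payoff by changing its own strategy.*

A *caterpillar* consists of a path, called the *spine*, and leaves attached to it, called *spokes*. It is *simple* if each spine node has at most one spoke. A graph has pathwidth at most one exactly when all its components are caterpillars.

A *subdivided ladder* consists of two paths $A_1,A_2,\dots$ and $B_1,B_2,\dots$ and, for each $t$, a node $U_t$ adjacent to $A_t$ and $B_t$. Its maximum degree is three. The bags $\{A_t,B_t,U_t\}$, $\{A_t,B_t,A_{t+1}\}$, $\{B_t,A_{t+1},B_{t+1}\}$ show that its pathwidth is at most two.

For $\zeta\ge0$, define the set-valued step function

$$H_\zeta(t)=\begin{cases}\{1\}&\text{if } t>\zeta,\\ [0,1]&\text{if } |t|\le\zeta,\\ \{0\}&\text{if } t<-\zeta,\end{cases}$$

and let $H=H_0$. We identify a strategy of a two-action player $V$ with its probability $v$ of playing action 1. Let $\Delta_V$ be the expected payoff of action 1 minus that of action 0. It is affine in each neighbor's strategy separately, and $v$ is a best response iff $v\in H(\Delta_V)$.

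### BEST RESPONSE POLICIES

**Definition 3** (Best Response Policy [Kearns et al., 2001, Elkind et al., 2006])**.** *Let $W$ be the parent of $V$ in a two-action game on a rooted tree. The* best response policy *$B_{W,V}$ is the set of pairs $(v,w)$ such that, when $W$ is fixed to $w$, the subtree of $V$ has an MSNE in which $V$ plays $v$.*

TreeNash passes these sets toward the root as messages, writing each as a union of axis-parallel rectangles, possibly degenerate.

### TWO FACTS ABOUT PPAD

**Fact 1** (Chen and Deng [2009], in the form used by Deligkas et al. [2020])**.** *The following problem is PPAD-complete. We are given $M\ge1$ in binary and a Boolean circuit computing a coloring $\chi:\{0,\dots,M\}^2\to\{1,2,3\}$. The coloring satisfies $\chi(0,j)=1$ for all $j$, $\chi(i,0)=2$ for $i>0$, and $\chi(M,j)=\chi(i,M)=3$ for $i,j>0$. The task is to find a* trichromatic square*, that is, a unit square with all three colors among its corners.*

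**Fact 2** (Etessami and Yannakakis [2010])**.** *Computing an exact MSNE of a polymatrix game is in PPAD.*

## 3 REVISITING TREENASH ON CATERPILLARS

Lucca et al. [2026] observe that a spoke cuts a policy along a line and shifts one of the two pieces. Two such cuts in perpendicular directions implement the baker's map, which doubles the number of parallel segments.

**Proposition 1.** *For every $n\ge 1$, there is a two-action polymatrix game on a simple caterpillar with $4n+1$ players in which one best response policy requires at least $2^n$ rectangles.*

*Proof.* The spine is $Y_0,X_1,Y_1,\dots,X_n,Y_n$, rooted at $Y_n$. For $1\le k\le n$, attach a spoke $S_k$ to $Y_{k-1}$ and a spoke $T_k$ to $X_k$. Put $x_0=0$, $\Delta_{Y_n}=x_n-\frac12$, and

$$\begin{aligned}\Delta_{S_k}&=y_{k-1}-\tfrac12,&\Delta_{Y_{k-1}}&=5x_k-x_{k-1}-1-2s_k,\\ \Delta_{T_k}&=x_k-\tfrac12,&\Delta_{X_k}&=y_k-5y_{k-1}+1+2t_k .\end{aligned}$$

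These functions are affine, so they come from a polymatrix game.

Fix any $s\in\{0,1\}^n$ and any $y_n\in[0,1]$. Set $t_k=s_k$, $x_k=(x_{k-1}+1+2s_k)/5$, and $y_{k-1}=(y_k+1+2s_k)/5$. Both $x_k$ and $y_{k-1}$ lie in $[\frac15,\frac25]$ when $s_k=0$ and in $[\frac35,\frac45]$ when $s_k=1$. Hence every player below the root is best responding. Distinct words $s$ give distinct values of $x_n$, so $B_{Y_n,X_n}$ contains $2^n$ segments $\{x_n\}\times[0,1]$.

It remains to show that no rectangle in the policy can cover parts of positive length of two of these segments. Let $U,V,W$ be consecutive spine nodes. Define $F_W$ as the set of $w\in[0,1]$ that solve $\Delta_V=0$ for a pure spoke strategy and some $u\in F_U\cup\{0,\frac12,1\}$, starting from $F_{Y_0}=\emptyset$ and $F_{X_1}=\{\frac15,\frac35\}$. When $v\notin\{0,\frac12,1\}$, the spoke of $V$ is pure and $\Delta_V=0$. By induction, every $(v,w)\in B_{W,V}$ therefore has $v\in F_V\cup\{0,\frac12,1\}$ or $w\in F_W$. These sets are finite, so the policy contains no rectangle of positive area. □

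In this game the dependence along every edge is mutual. Moreover, $F_{Y_k}=\emptyset$ and $\frac12\notin F_{X_k}$ for all $k$, so no spine message shares an indifference point with the message of the receiver's spoke. The game is thus generic in the sense of Lucca et al. [2026]. It is a counterexample to their Lemma 11 and to the running times in their Theorems 7 and 8.

## 4 GRAPHICAL GAMES ON CATERPILLARS: A POLYNOMIAL-TIME ALGORITHM

Consider any two-action graphical game on a caterpillar with $N$ players and spine $V_1,\dots,V_n$. Here is the plan. We label the points of each message's unit square with $+1$ or $-1$, so that any one label is easy to compute. We then carry along the spine a single segment whose endpoints have different labels.

Add dummy nodes $V_0$ and $V_{n+1}$ that affect nobody. Write $\Delta_j(u,w;s)$ for $\Delta_{V_j}$ when $V_{j-1}$ plays $u$, $V_{j+1}$ plays $w$, and the $k_j$ spokes of $V_j$ play $s$. Let $s_j(v)$ be the profile of pure best responses of these spokes to $v$, with ties broken toward action 0.

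Let $L_1=\{0\}\times[0,1]$ and $L_{j+1}=B_{V_{j+1},V_j}$. By definition,

$$(u,v)\in L_j,\quad s\text{ best responds to }v,\quad v\in H(\Delta_j(u,w;s))\quad\Longrightarrow\quad (v,w)\in L_{j+1}.\tag{1}$$

### 4.1 LABELING THE SQUARE

We define labels $c_j:[0,1]^2\to\{\pm1\}$ for $j=n+1,n,\dots,1$. For every $j$, put $c_j(u,0)=+1$ and $c_j(u,1)=-1$. For $0<v<1$, put $c_{n+1}(u,v)=+1$.

Now let $j\le n$. Given a triple $(u,v,s)$ with $s$ pure, consider the affine function $f(w)=\Delta_j(u,w;s)$. The *verdict* of the triple is

- the sign of $f$ on $(0,1)$, if $f$ has no zero there;
- $c_{j+1}(v,w^*)\cdot\operatorname{sign}f(1)$, if $f$ has exactly one zero $w^*\in(0,1)$;
- $+1$, if $f\equiv0$.

For $0<v<1$, the label $c_j(u,v)$ is the verdict of $(u,v,s_j(v))$. Each level makes at most one recursive call. A label or verdict therefore costs $O(N)$ arithmetic operations and payoff lookups.

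**Lemma 1.** *Suppose $f\not\equiv0$. Let $0=r_0<\dots<r_m=1$ include the zero of $f$ in $(0,1)$, if there is one, and let $\theta_i$ be the sign of $f$ on $(r_{i-1},r_i)$. Then the verdict of $(u,v,s)$ equals*

$$\sum_{i=1}^m\theta_i\,\frac{c_{j+1}(v,r_{i-1})-c_{j+1}(v,r_i)}{2}.$$

*Proof.* If there is no zero, the sum telescopes to the sign of $f$. Otherwise let $\theta=\operatorname{sign}f(1)$ and $c=c_{j+1}(v,w^*)$. The sum telescopes on each side of $w^*$ and equals $-\theta(1-c)/2+\theta(c+1)/2=\theta c$. □

### 4.2 PASSING ONE SEGMENT

A *crossing segment* of $L_j$ is an axis-parallel segment contained in $L_j$ whose endpoints have different labels under $c_j$.

**Lemma 2.** *Given a crossing segment of $L_j$, we can find a crossing segment of $L_{j+1}$ by evaluating $O(k_j+1)$ verdicts. For any point $(v,w)$ of the new segment, we can recover $u$ and $s$ as in (1), with $(u,v)$ on the old segment, by solving at most one linear equation.*

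*Proof.* Let the endpoints be $(u^+,v^+)$ and $(u^-,v^-)$, named after their labels. We first form a walk of triples from $(u^+,v^+,s_j(v^+))$ to $(u^-,v^-,s_j(v^-))$.

If $v^+=v^-$, the walk is a single edge along which $u$ varies. Otherwise we move $v$ from $v^+$ to $v^-$. Each spoke whose action differs at the two ends is indifferent at some value of $v$ on the way. We stop at each such value and switch the affected spokes one at a time.

The walk has at most $2k_j+1$ edges, and only one coordinate varies along each. At every point of every edge, $(u,v)$ is on the given segment and $s$ best responds to $v$. There are three cases.

**Case 1.** *Some triple of the walk has $f\equiv0$.* Then $\{v\}\times[0,1]$ is a crossing segment of $L_{j+1}$, by (1).

**Case 2.** *Otherwise, the first verdict is $-1$ or the last verdict is $+1$.* Suppose the first verdict is $-1$. The label of $(u^+,v^+)$ is $+1$, which forces $v^+=0$. Cut $[0,1]$ at the zero of $f$, if there is one in $(0,1)$. Exactly one resulting interval $I$ has differently labeled endpoints, and by Lemma 1, $f\le0$ on $I$. So $\{0\}\times I$ is a crossing segment. If the last verdict is $+1$, then $v^-=1$ and the argument is symmetric.

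**Case 3.** *Neither case applies.* Then some edge has different verdicts at its two ends.

Suppose $v$ varies along this edge, between $v'$ and $v''$. Both ends have the same function $f$. It must have a zero $w^*\in(0,1)$ with $c_{j+1}(v',w^*)\ne c_{j+1}(v'',w^*)$. The segment from $(v',w^*)$ to $(v'',w^*)$ is a crossing segment.

Suppose instead that $v$ is fixed, and let $f$ and $f'$ be the functions at the two ends. Apply Lemma 1 to both, using a common partition. Since the verdicts differ, some interval $I$ of the partition has differently labeled endpoints, while $f$ and $f'$ have opposite signs inside it. For each $w\in I$, the function $\Delta_j(u,w;s)$ is affine along the edge and $f(w)f'(w)\le0$, so it vanishes at some point of the edge. By (1), $\{v\}\times I$ is a crossing segment.

Only in this last situation does recovering $u$ and $s$ require solving an equation. □

These lemmas give the algorithm.

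**Theorem 1.** *One exact MSNE of any two-action graphical or polymatrix game on an $N$-node caterpillar can be computed with $O(N^2)$ arithmetic operations and payoff lookups, on rational numbers of polynomial length.*

*Proof.* The set $L_1$ is itself a crossing segment. Apply Lemma 2 for $j=1,\dots,n$. Then choose an endpoint of the last segment and recover $u$ and $s$ for $j=n,\dots,1$. Every player is best responding in the resulting profile. In total we evaluate $O(N)$ verdicts at cost $O(N)$ each.

Every spine strategy that occurs is obtained from $0$, $1$, or an indifference point of a spoke by composing at most $2n$ linear fractional maps. The coefficients of these maps are signed sums of payoffs, so the bit lengths are polynomial. A mixed spoke strategy is a rational function of constant degree in two such numbers, and it is not used again. □

## 5 PROGRAMS WITH FOUR REGISTERS

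We now turn to hardness. This section encodes Fact 1 in a restricted kind of program, and Section 6 turns the program into games.

**Definition 4** (Step Program)**.** *A* step program *has four real registers in two banks, $\{x,p\}$ and $\{y,q\}$. It is a list of instructions $r\mathrel{+}=\gamma[\ell]$. Here $r$ is a register, $\gamma$ is rational, and $\ell$ is a rational affine function of the bank not containing $r$.*

*In a* $\zeta$-run*, the initial state is arbitrary, and each instruction adds $\gamma\sigma$ to $r$ for some $\sigma\in H_\zeta(\ell)$. A* tie *occurs when $|\ell|\le\zeta$. The run is* balanced *if $|p|,|q|\le\zeta$ both at the start and at the end.*

We call $x,y$ the *data* and $p,q$ the *accumulators*. As shorthand, we allow rescalings $x\leftarrow\alpha x+\beta$ and $y\leftarrow\alpha y+\beta$ with $\alpha>0$. They are eliminated by substitution into the later instructions.

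The *reverse* of a program lists its instructions backward and negates each $\gamma$. No instruction alters a register that it reads, so a run read backward is a run of the reverse program. This gives the following principle.

**Retracing.** *If a $\zeta$-run from a state $S$ to a state $S'$ has no ties, then it is the only $\zeta$-run from $S$. Its reversal is the only $\zeta$-run of the reverse program from $S'$.*

### 5.1 CELLS AND PINS

All distances are in the maximum norm. A *pin* is an integer point $(k,j)$ with $j\equiv k\pmod4$. The *cell* with *base* $(k,j)$ is the open rectangle $(k-1,k+1)\times(j,j+4)$, and its *parity* is $k\bmod2$. The cells of each parity tile the plane in staggered columns.

The closure of this cell contains exactly four pins: $(k,j)$, $(k+1,j+1)$, $(k-1,j+3)$, and $(k,j+4)$. The purpose of the staggering is to give them four different heights. The *core* of a cell consists of its points at distance at least $\frac14$ from its boundary.

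**Lemma 3.** *Every point $(a,b)$ at distance at least $\frac14$ from all pins lies in a core.*

*Proof.* Let $k$ be an integer nearest to $a$. If $b$ is at distance at least $\frac14$ from $k+4\mathbb Z$, a cell in column $k$ works. Otherwise $|a-k|\ge\frac14$, so $|a-k'|\le\frac34$ for some $k'=k\pm1$. Also, $b$ is at distance more than $\frac34$ from $k'+4\mathbb Z$. A cell in column $k'$ works. □

Fix an instance $\chi$ of Fact 1. To color a point of the plane, divide its coordinates by 100, round them to nearest integers, clamp them to $\{0,\dots,M\}$, and apply $\chi$.

Let $\Lambda=100M+\frac12$ and $D=[0,100M+1]^2$. The *west, east, south,* and *north walls* are the lines $a=\frac12$, $a=\Lambda$, $b=\frac12$, and $b=\Lambda$. The colors within distance 40 of these walls belong to

$$\{1\},\qquad\{2,3\},\qquad\{1,2\},\qquad\{1,3\},\tag{2}$$

respectively.

A cell is *active* if its base has color 1. A pin has *sign* $+1$ if some integer point within distance 8 of it has color 2, and sign $-1$ otherwise.

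### 5.2 READING A CELL

**Lemma 4.** *In polynomial time we can construct a rational $\eta>0$ and programs $C_0,C_1$ that use only $x$ and $y$ and end with the instruction $y\mathrel{+}=0[x-\frac12]$. When $C_e$ is started at $(x,y)=P=(a,b)\in D$, its $0$-runs have the following properties.*

1. *If a run has no ties, then $P$ lies in a cell of parity $e$.*
2. *If $P$ lies in the cell of parity $e$ with base $(k,j)$, then there are no ties. At the end, $x>\frac12$ iff the cell is active, and $y=(4\omega+1+\tau)/64$. Here $\tau=(b-j)/4$, and $\omega\in\{0,\dots,15\}$ encodes the signs of the cell's four pins.*
3. *If $P$ lies in the core of that cell, then $|\ell|\ge4\eta$ at every instruction.*

*Proof.* Regard a value $(i+\rho)/2^h$, where $i$ is an $h$-bit integer and $0<\rho<1$, as a stack holding the word $i$ with *remainder* $\rho$. The most significant bit is on top.

Let $\pi:\{0,1\}^d\to\{0,1\}^{d'}$ be injective, with $1\le d\le d'\le3$, and extend $\pi^{-1}$ arbitrarily. The two assignments

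$$x\leftarrow\frac{x+\pi(\lfloor2^dy\rfloor)}{2^{d'}},\qquad y\leftarrow2^dy-\pi^{-1}(\lfloor2^{d'}x\rfloor),$$

performed in this order, pop a word from $y$ and push its image onto $x$. Each consists of rescalings and a constant number of instructions. These instructions compare the other register with the multiples of $2^{-d}$, respectively $2^{-d'}$, in $(0,1)$. Moves from $x$ to $y$ are symmetric. Moves preserve both remainders, and a comparison on a stack of height $h$ has $|\ell|\ge2^{-h}\min(\rho,1-\rho)$.

*Finding the column.* Choose the least $n$ with $2^n\ge100M+4$, and rescale to

$$x=\frac{a+2^n+1-e}{2^{n+1}},\qquad y=\frac{b+2^n-e}{2^{n+2}}.$$

Both values lie in $(0,1)$. If $a\in(k-1,k+1)$ for some $k\equiv e\pmod2$, then $x$ holds the $n$-bit word $i=(k-e+2^n)/2$ with remainder $(a-k+1)/2$. If not, $x$ is a multiple of $2^{-n}$. Move $n$ bits, one at a time, from $x$ to $y$ and then back. In the second situation this produces a tie.

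*Finding the row.* After the first bit has been moved back, the top of $x$ is $i_0=i\bmod2$, and $y$ holds $n-1$ bits. At that moment, insert the instruction $y\mathrel{+}=-2^{-2n}[x-\frac12]$. When all the bits are back,

$$y=\frac{b+2^n-e-2i_0}{2^{n+2}}.$$

The remainder of $y$ stays in $[\frac18,\frac12]$ during this phase. The bases in column $k$ have heights $j\equiv e+2i_0\pmod 4$. So if $P$ is in a cell of this column, $y$ now holds an $n$-bit row number with remainder $\tau$. If not, $y$ is a multiple of $2^{-n}$. Move $n$ bits from $y$ to $x$ and back, which produces a tie in the second situation. This proves part 1.

*Evaluating the circuit.* The two words now identify the cell. View the stacks as the two sides of a tape with a head between them. Moves can shift the head, swap adjacent bits, and insert any Boolean function of two adjacent bits. A fixed sequence of polynomially many moves therefore evaluates a circuit for the activity bit and for $\omega$, keeping all gate values on the tape.

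Rearrange the tape so that the activity bit is on top of $x$ and $y$ holds only the six-bit word $4\omega+1$. Append the required last instruction. This proves part 2.

In a core, all remainders lie in $[\frac1{16},\frac{15}{16}]$. Part 3 follows with $\eta=2^{-h}/64$, where $h$ bounds the tape length in both programs. □

### 5.3 ABSTAINING AFTER A TIE

After a tie, the data can be meaningless. We now wrap $C_e$ in a program whose accumulators stay near zero whenever this happens.

Let $m$ bound the number of instructions of $C_0$ and $C_1$, and set

$$\kappa=\frac1{200(m+2)},\qquad\varepsilon=2^{-11},\qquad J=2^{20},\qquad\zeta=\frac{\min(\eta,\kappa,1/J)}{10}.$$

We need an approximate multiplication. Write $y\in[0,1)$ uniquely as $(4\omega+1+\tau)/64$ with $\omega\in\{0,\dots,15\}$ and $\tau\in[-1,3)$. The pins of a cell have relative heights $0,\frac14,\frac34,1$. Let $\varphi(y)$ be the sign that $\omega$ records for the pin whose relative height is nearest to $\tau$, and let $\varphi=0$ outside $[0,1)$. Define

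$$A(y)=\frac1\varepsilon\int_0^y\varphi,\qquad \hat A(y)=\sum_{i=1}^{J}\Big(A\big(\tfrac iJ\big)-A\big(\tfrac{i-1}J\big)\Big)\Big[y-\tfrac iJ\Big].$$

The function $A$ is $1/\varepsilon$-Lipschitz and is constant on each side of $[0,1]$. So for every real $y$, and all values of the brackets allowed by $H_\zeta$,

$$|\hat A(y)-A(y)|\le\frac{2}{\varepsilon J}=2^{-8}.\tag{3}$$

The *half program* $\Pi_e$ has four stages.

1. Run $C_e$ with *alarms*. Before each instruction $x\mathrel{+}=\gamma[\ell]$, insert $p\mathrel{+}=\kappa[\ell+\eta]$ and $p\mathrel{+}=-\kappa[\ell-\eta]$. Before each instruction $y\mathrel{+}=\gamma[\ell]$, insert the same pair with $q$ in place of $p$.
2. Execute $q\mathrel{+}=\kappa[\frac12-x]$, then $p\mathrel{+}=\kappa[q-\frac\kappa2]$, and then $q\mathrel{+}=[\frac\kappa2-p]$. Let $g\in[0,1]$ be the value of the last bracket.
3. Add $\hat A(y+\varepsilon q)-\hat A(y)$ to $p$, using $2J$ instructions.
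4. Run the reverse of $C_e$, which also restores the original scale of the data.

**Lemma 5.** *Consider a $\zeta$-run of $\Pi_e$ that starts with $|p|,|q|\le\zeta$ and ends with data $P\in D$ and accumulators $p,q$.*

1. *If $g>0$, then $P$ lies in an active cell of parity $e$.*
2. *If $P$ lies in the core of an active cell of parity $e$, then $g=1$.*
3. *We have $|q-g|\le0.01$.*
4. *Let $\theta\in\{\pm1\}$. Suppose that $P$ is at distance less than $\frac14$ from a pin of sign $\theta$, or that all pins within distance 4 of $P$ have sign $\theta$. Then $|p-\theta g|\le0.03$.*

*Proof.* Each alarm adds an amount in $[0,\kappa]$. It adds exactly $\kappa$ if $|\ell|\le\zeta$, and it adds nothing if $|\ell|\ge4\eta$. Just before the last instruction of stage 2, both accumulators therefore lie in $[-\zeta,0.01]$. This proves part 3.

For part 1, suppose an instruction of $C_e$ has a tie in stage 1, or that stage 1 ends with $x<\frac12-\zeta$. After the first instruction of stage 2, one accumulator is at least $\kappa-\zeta$. After the second, $p\ge\kappa-\zeta$, and so $g=0$.

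Thus $g>0$ implies that the data follow a tie-free run of $C_e$ ending with $x>\frac12$. Stages 2 and 3 do not change the data, and stage 4 retraces this run. The run therefore started at $P$, and Lemma 4 applies.

For part 2, the $0$-run of $C_e$ from $P$ has $|\ell|\ge4\eta$ throughout, so it is a tie-free $\zeta$-run. Stage 4, read backward, must be this run. By retracing, the data follow this run in stage 1 as well. No alarm adds anything, and $x\ge\frac12+4\eta$ in stage 2. The first two instructions of that stage add nothing, so $g=1$.

For part 4, we have $A(y+\varepsilon q)-A(y)=q\bar\varphi$, where $\bar\varphi\in[-1,1]$ is the mean of $\varphi$ between $y$ and $y+\varepsilon q$. When $q=0$, take $\bar\varphi=\varphi(y)$. By (3), the final value of $p$ satisfies

$$|p-g\bar\varphi|\le0.01+0.01+2^{-7}\le0.03.$$

This settles the case $g=0$.

If $g>0$, then during stage 3 the register $y$ has the form given by Lemma 4 for the cell containing $P$. Adding $\varepsilon q$ changes $\tau$ by less than $\frac1{16}$ and does not change $\omega$. The four pins of the cell are within distance 4 of $P$, so the second hypothesis of part 4 gives $\bar\varphi=\theta$.

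Under the first hypothesis, the nearby pin is one of these four, because the cell's sides have integer coordinates. Its relative height is within $\frac1{16}$ of $\tau$, so it is the nearest pin on the whole interval. Again $\bar\varphi=\theta$. □

### 5.4 JOINING THE HALVES

The full program $\Pi$ first runs $\Pi_0$. It then executes the five *middle instructions*

$$\begin{gathered}q\mathrel{+}=-\tfrac12[1],\qquad q\mathrel{+}=K[\tfrac12-x],\qquad q\mathrel{+}=-K[x-\Lambda],\\ p\mathrel{+}=K[\tfrac12-y],\qquad p\mathrel{+}=-K[y-\Lambda].\end{gathered}$$

Finally, it runs the reverse of $\Pi_1$, with $p,q$ replaced by $-p,-q$ throughout. The four instructions involving $K$ are the *wall instructions*. We choose $K$ to be one more than the sum of $|\gamma|$ over all other instructions that write to an accumulator.

**Lemma 6.** *In every balanced $\zeta$-run of $\Pi$, all three colors occur at integer points within distance 12 of the point $P$ held by the data during the middle instructions.*

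*Proof.* Let $\lambda_W,\lambda_E,\lambda_S,\lambda_N$ be the values of the four wall brackets, in order. If $P$ were more than $\zeta$ beyond a wall, then by the choice of $K$, an accumulator would change by at least 1 over the run. This contradicts balance. Hence $P\in D$. Moreover, if a wall bracket is positive, then $P$ is within $\zeta$ of that wall, and so it is more than $\frac14$ from every pin.

The first part of the run is a run of $\Pi_0$. The last part, read backward with the accumulators negated, is a run of $\Pi_1$. Both start with accumulators in $[-\zeta,\zeta]$ and end with data $P$, so Lemma 5 applies to both. Write $g_e,p_e,q_e$ for their values of $g,p,q$. The middle instructions give

$$q_0+q_1-\tfrac12+K(\lambda_W-\lambda_E)=0,\tag{4}$$

$$p_0+p_1+K(\lambda_S-\lambda_N)=0.\tag{5}$$

If $\lambda_W>0$, then by Lemma 3 and (2), $P$ is in the core of an active cell. So $g_0+g_1\ge1$, and the left side of (4) is positive. If $\lambda_E>0$, then no active cell contains $P$. So $g_0=g_1=0$, and the left side of (4) is negative. Both brackets therefore vanish, and

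$$0.48\le g_0+g_1\le0.52.\tag{6}$$

In particular, $P$ is in an active cell, so color 1 occurs within distance 4.

Suppose $P$ is at distance less than $\frac14$ from a pin of sign $\theta$. Then $\lambda_S=\lambda_N=0$ and $\theta(p_0+p_1)\ge0.42$, contradicting (5). By Lemma 3, $P$ therefore lies in a core. By (6), that cell is inactive. Its base $O$ is within distance 4 of $P$ and has color 2 or 3.

We claim that pins of both signs occur within distance 4 of $P$.

- If they all have sign $+1$, then color 2 occurs within distance 12 of $P$, so $\lambda_N=0$ by (2). Also $p_0+p_1\ge0.42$, which contradicts (5).
- If they all have sign $-1$, then $O$ has color 3, so $\lambda_S=0$ by (2). Also $p_0+p_1\le-0.42$, which contradicts (5).

The pin of sign $-1$ is within distance 8 of $O$, so $O$ has color 3. The pin of sign $+1$ supplies color 2 within distance 12 of $P$. □

The three points in Lemma 6 differ by less than 100 in each coordinate. They therefore round to corners of one unit square of the original grid, and this square is trichromatic.

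## 6 POLYMATRIX GAMES ON LADDERS, CATERPILLARS, AND PATHS

Insert instructions with $\gamma=0$ so that $\Pi$ has an even number $T$ of instructions, the odd ones write to $\{x,p\}$, the even ones write to $\{y,q\}$, and the last one has $\gamma=0$.

We describe a run by vectors $z_0,\dots,z_{T+1}\in\mathbb R^2$. For even $t$, the coordinates of $z_t$ are $(x,p)$. For odd $t$, they are $(q,y)$, in this order. The initial state is $(z_0,z_1)$, and instruction $t$ becomes

$$z_{t+1}=z_{t-1}+\sigma_tw_t,\qquad\sigma_t\in H_\zeta(\ell_t(z_t)),$$

where $w_t$ is its coefficient $\gamma_t$ times a coordinate unit vector.

Let $W$ be an integer of polynomial length that bounds $T+2$, $\Lambda$, $\sum_t|\gamma_t|$, and the sum of the absolute values of the coefficients of each $\ell_t$, including the constant term. Put $R=200W^3/\zeta$.

### 6.1 THE THREE GAMES

In each game, the mixed strategies determine vectors $z_t$ and numbers $s_t$. Define the residuals

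$$G_t=z_{t-1}-z_{t+1}+s_tw_t\quad(1\le t\le T),\qquad G_0=(-z_1^{(1)},0),\qquad G_{T+1}=(0,z_T^{(2)}).$$

**Three actions on a simple caterpillar.** The spine is $V_0,\dots,V_{T+1}$. The actions of $V_t$ are points of the plane, $z_t$ is its expected point, and its payoff is $\langle G_t,z_t\rangle$.

Player $V_0$ has the actions $(\pm R,0)$, and $V_{T+1}$ has the actions $(0,\pm R)$. Every other spine player has the three actions whose (data, accumulator) coordinates are

$$(-3R,R),\qquad(3R,R),\qquad(0,-2R).$$

Their convex hull contains $[-R,R]^2$. For $1\le t\le T$, player $V_t$ has a two-action spoke $U_t$ with strategy $s_t$ and payoff $s_t\ell_t(z_t)$.

**Two actions on a subdivided ladder.** For $1\le t\le T$, replace $V_t$ by one player for each coordinate $i\in\{1,2\}$. This player has actions $\pm R$, expected action $z_t^{(i)}$, and payoff $G_t^{(i)}z_t^{(i)}$. The player $U_t$ is adjacent to both.

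The players for each coordinate form a path, with $V_0$ at the start of the first path and $V_{T+1}$ at the end of the second. Four dummy players who affect nobody complete the ladder.

**Four actions on a path.** Remove the spokes from the caterpillar. For $1\le t<T$, give $V_{t+1}$ a fourth action, which is a second copy of its action $(0,-2R)$. Let $s_t$ be three times the probability of this fourth action. Add $s_t\ell_t(z_t)/(9RW)$ to the payoff of $V_{t+1}$. This extra term has absolute value at most 1. Since $w_T=0$, the value of $s_T$ is irrelevant, and we take it in $H(\ell_T(z_T))$.

In all three games, each payoff is a sum of terms that are bilinear in the mixed strategies of two adjacent players. So they are polymatrix games, and they can be constructed in polynomial time.

### 6.2 FROM EQUILIBRIA TO RUNS

Write $\alpha_t$ for the accumulator coordinate of $z_t$. In all three games, $\|z_t\|_\infty\le3R$ and $0\le s_t\le3$.

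**Lemma 7.** *In every MSNE of each of the three games:*

1. *$\langle G_t,z_t\rangle+1\ge R\|G_t\|_1$ for $0\le t\le T+1$;*
2. *for $1\le t\le T$, some $\sigma_t\in H(\ell_t(z_t))$ satisfies $|s_t-\sigma_t|\le|\alpha_{t+1}|/R$.*

*Proof.* Without using a fourth action, $V_t$ can obtain the payoff $R\|G_t\|_1$ by choosing a suitable point of $[-R,R]^2$. In the ladder, the same holds coordinate by coordinate. This gives part 1.

In the caterpillar and the ladder, part 2 holds with $\sigma_t=s_t$. In the path, the two copies of $(0,-2R)$ have total probability $(R-\alpha_{t+1})/(3R)$. By redistributing this probability, $V_{t+1}$ can choose any $s_t\in[0,1-\alpha_{t+1}/R]$ while changing only the extra term of its payoff. Hence $s_t=\sigma_t(1-\alpha_{t+1}/R)$ for some $\sigma_t\in H(\ell_t(z_t))$. □

We must still rule out equilibria in which players are pushed to the boundary of their strategy sets and the residuals are large. For this we use the fact that the interaction along the spine is zero-sum.

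**Lemma 8.** *Every MSNE of each of the three games is within distance $\zeta$, in every coordinate of every $z_t$, of a balanced $\zeta$-run of $\Pi$.*

*Proof.* Let $\Gamma=\sum_{t=0}^{T+1}\|G_t\|_1$. Sum the inequalities in part 1 of Lemma 7. The terms $\langle z_t,z_{t+1}\rangle$ cancel, leaving

$$R\,\Gamma\le W+E,\qquad\text{where } E=\sum_{t=1}^Ts_t\langle w_t,z_t\rangle.\tag{7}$$

*A first bound.* Since $E\le9RW$, we get $\Gamma\le10W$. We have $\alpha_0=0$, $|\alpha_1|=\|G_0\|_1$, and $z_{t+1}=z_{t-1}+s_tw_t-G_t$. It follows that $|\alpha_t|\le13W$ for all $t$. Likewise, every value of $x$ is within $13W$ of $x_0=z_0^{(1)}$, and every value of $y$ is within $13W$ of $y_0=z_1^{(2)}$. By Lemma 7, $|s_t-\sigma_t|\le13W/R$.

*A second bound.* Replacing each $s_t$ by $\sigma_t$ changes $E$ by at most $39W^2$. Then replacing $z_t$ by $(x_0,0)$ for even $t$, and by $(0,y_0)$ for odd $t$, changes it by at most $13W^2$. Therefore

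$$E\le x_0\Sigma_q+y_0\Sigma_p+52W^2,$$

where $\Sigma_q$ is the sum of $\sigma_t\gamma_t$ over the instructions that write to $q$, and $\Sigma_p$ is defined similarly.

If $|x_0|\le14W$, then $x_0\Sigma_q\le14W^2$. If $x_0>14W$, every value of $x$ exceeds $\Lambda$. The wall instructions then contribute $-K$ to $\Sigma_q$ and the other instructions contribute at most $K-1$, so $x_0\Sigma_q\le0$. The case $x_0<-14W$ is symmetric, and the same reasoning applies to $y_0\Sigma_p$. Thus $E\le80W^2$, and (7) gives $\Gamma\le81W^2/R$.

*The run.* Define $\hat z_0=z_0$, $\hat z_1=z_1$, and $\hat z_{t+1}=\hat z_{t-1}+\sigma_tw_t$. Then

$$\|\hat z_t-z_t\|_\infty\le\Gamma+\frac{13W^2}R\le\frac{94W^2}R\le\zeta.$$

Consequently $|\ell_t(\hat z_t)-\ell_t(z_t)|\le94W^3/R\le\zeta$. So $\sigma_t\in H_\zeta(\ell_t(\hat z_t))$, and $\hat z$ is a $\zeta$-run.

Finally, $\alpha_0=\alpha_{T+1}=0$ and $|\alpha_1|,|\alpha_T|\le\Gamma$. The initial and final accumulators of $\hat z$ thus have absolute value at most $175W^2/R\le\zeta$, so the run is balanced. □

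### 6.3 THE CLASSIFICATION

**Theorem 2.** *Computing an exact MSNE of a polymatrix game is PPAD-complete in each of the following cases:*

1. *two actions per player on a subdivided ladder, which has pathwidth two and maximum degree three;*
2. *at most three actions per player on a simple caterpillar;*
3. *at most four actions per player on a path.*

*Proof.* Membership is Fact 2. For hardness, construct the corresponding game of Section 6.1 from an instance of Fact 1. By Lemma 8, any MSNE gives the middle point $P$ of a balanced $\zeta$-run to within $\zeta$. By Lemma 6, inspecting a constant number of integer points near $P$ yields a trichromatic square. □

**Theorem 3.** *Fix $k\ge1$ and $m\ge2$, and consider games with pathwidth at most $k$ and at most $m$ actions per player. If $k=1$ and $m=2$, an exact MSNE of a graphical or polymatrix game can be computed in polynomial time. In every other case, the problem is PPAD-complete for polymatrix games and PPAD-hard for graphical games, even at maximum degree three.*

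*Proof.* For the first statement, apply Theorem 1 to each component. For the second, use part 1 of Theorem 2 if $k\ge2$ and part 2 if $m\ge3$. These games have constant degree and a constant number of actions, so they can be written with payoff tables in polynomial time. □

## 7 CONCLUSION

Two-action caterpillars mark the exact limit of tractability in terms of pathwidth and number of actions, unless every problem in PPAD can be solved in polynomial time. Their best response policies can be exponentially large, but a single segment of each policy suffices to find an equilibrium. One more unit of pathwidth, or one more action, makes the problem PPAD-hard. The hard instances use payoffs of exponentially different magnitudes, so they are consistent with the known approximation schemes for trees.

Our reduction does not cover two-action games on general trees, because the ladder has cycles. For paths, it leaves exactly one case open: games with three actions per player.
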